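# The exact number of limits needed to solve hierarchical fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider countable families of nonexpansive mappings on a real Hilbert space of dimension $d\le\infty$, the first mapping having its range in a given ball. We do not assume that there is a common fixed point. Taking the mappings in order of priority gives a hierarchy of variational inequalities, which is always solvable. A level is called a conflict if its mapping has no fixed point in the solution set of the earlier levels.

We prove that, for families with fewer than $k$ conflicts, methods whose approximations depend continuously on the mappings need exactly $\min\{k,d\}$ nested limits. Arbitrary deterministic methods based on exact evaluations need at least $\min\{k,d-1\}$. The bound $k$ is attained with $W$-mappings. In particular, for $d\ge3$ no algorithm of either kind converges, even weakly, to a solution of every two-level hierarchical fixed point problem. In contrast, one fixed $W$-iteration converges strongly whenever every level has a Hölder error bound, with unknown constants, and either $d$ or the number of conflicts is finite.

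*Keywords:* Hierarchical fixed point problem; Nonexpansive mapping; $W$-mapping; Variational inequality; Error bound; Tower of algorithms.

## 1. Introduction

In what follows, $H$ is a real Hilbert space of dimension $d$, $1\le d\le\infty$, and $P_S$ is the metric projection onto a closed convex set $S$. We fix a $\rho$-contraction $f:H\to H$, and $B$ denotes the closed ball of radius $2$ about the origin.

Given nonexpansive mappings $T_1,T_2,\dots:H\to H$, put $S_0=H$ and
$$S_j=\{x\in S_{j-1}:\langle x-T_jx,\,y-x\rangle\ge0,\ \forall y\in S_{j-1}\}=\operatorname{Fix}(P_{S_{j-1}}T_j),\qquad S_\infty=\bigcap_jS_j. \tag{1.1}$$
We study the following hierarchical problem: find $x^*\in S_\infty$ such that
$$\langle x^*-f(x^*),\,y-x^*\rangle\ge0,\quad\forall y\in S_\infty. \tag{1.2}$$

Let $\mathcal P$ be the set of families with $T_1(H)\subset B$ and $T_j0\in B$ for all $j$. Finite families are completed with the identity $I$. The first condition is an a priori bound, whose radius is a matter of scaling. The second is only a normalization, since replacing $T_j$ by $(1-t)I+tT_j$, $0<t\le1$, does not change $S_j$. For families in $\mathcal P$ the sets $S_1\supset S_2\supset\cdots$ are nonempty, convex and weakly compact, so (1.2) has exactly one solution.

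Problem (1.2) has the following special cases.

If the mappings have a common fixed point, then $S_\infty=\bigcap_j\operatorname{Fix}(T_j)$. The family may contain the forward-backward mappings of a mixed equilibrium problem and of variational inclusions. Take $f=I-\tau\nabla\Phi$, with $\Phi$ strongly convex, $\nabla\Phi$ Lipschitz and $\tau$ small. Then (1.2) is the minimization of $\Phi$ over the common solutions, as studied by Witthayarat, Cho and Kumam [22].

If $T_j=I$ for $j>2$, finding a point of $S_2$ is the hierarchical fixed point problem of Moudafi and Maingé [15], and (1.2) is the triple hierarchical problem of Iiduka [11].

If $T_j=I-s_j\nabla g_j$ with $g_j$ convex, then $S_j$ is the set of minimizers of $g_j$ over $S_{j-1}$. This is multilevel convex minimization, considered by Cabot [8].

We call the index $j$ a *conflict* if $S_{j-1}\cap\operatorname{Fix}(T_j)=\emptyset$. For an integer $k\ge1$, let $\mathcal P_k$ be the set of families in $\mathcal P$ with fewer than $k$ conflicts, and put $\mathcal P_\infty=\mathcal P$. Thus $\mathcal P_1$ consists of the families with a common fixed point, and $\mathcal P_k$ contains all families in $\mathcal P$ of length $k$.

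For countable families, Shimoji and Takahashi [20] developed the technique of $W$-mappings. Yao, Cho and Liou [24], and then Witthayarat, Cho and Kumam [22], combined it with the viscosity method [14] and obtained a single strongly convergent sequence. Their theorems assume that there is no conflict. See [26] for recent work on such schemes.

In 2006, Moudafi and Maingé [15] treated two levels by a net with two parameters and two successive limits. Much work has aimed at using only one limit. The resulting convergence theorems carry an additional hypothesis, such as an error bound for $T_1$ [13, 23], a condition on the iterates themselves [11], or a summability condition that ties the parameters to the data [1]. Cabot [8] treats finitely many levels, also under conditions linking parameters and data.

Without such hypotheses, the known conclusions are weaker. In finite dimension, with a bounded solution set, the distance from the iterates to $S_2$ tends to zero [8, 18, 21]. See [19] for a result of this type for averaged iterates, and [25] for recent diagonal methods.

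These works lead to a basic question. Can a better algorithm dispense with the additional hypotheses, and if not, how many limits does (1.2) require? We show that on $\mathcal P_k$ the answer for continuous methods is exactly $\min\{k,d\}$. Discontinuous rules based on exact evaluations save at most one limit, and none when $d>k$. It follows that the finite-dimensional results just quoted cannot be improved, by any algorithm of these kinds, to convergence of the iterates, to three levels, or to infinite dimension.

The upper bound $k$ comes from the mapping
$$G_{k+1}=f,\qquad G_j=T_j\big((1-\lambda_j)I+\lambda_jG_{j+1}\big)\quad(j=k,\dots,1),\qquad W=G_1. \tag{1.3}$$
This is the $W$-mapping of [20, 22] generated by $T_1,\dots,T_k,f$ with coefficients $1,\lambda_1,\dots,\lambda_k$. Each time one coefficient tends to zero, one level of the hierarchy is resolved.

**Remark 1.1.** Several ideas are borrowed. Counting nested limits comes from the towers of algorithms of Doyle and McMullen [9] and the solvability complexity index [3, 10]. The relation between nested limits and Borel classes is classical [12] and is used in computable analysis [6]. Neumann [17] obtained non-computability results for a single nonexpansive mapping by realizing intersections of convex sets as fixed point sets. Our treatment of exact evaluations is in the spirit of resisting oracles [16], and our finite-dimensional argument resembles facial reduction [5].

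## 2. Preliminaries

We first say what a method is. Give $\mathcal P$ the topology of pointwise norm convergence of each $T_j$, and let $\mathcal Q\subset\mathcal P$.

**Definition 2.1.** A *tower of height $m$* on $\mathcal Q$ is a collection of maps $\Gamma_{n_1,\dots,n_m}:\mathcal Q\to H$, indexed by integers $n_i\ge2$. For $m=0$ it is a single map. For a given family, the tower *converges* strongly (weakly) to $x$ if all the limits in
$$x=\lim_{n_m\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_m}$$
exist in the strong (weak) sense.

The tower is *continuous* if each of its maps is continuous. It is an *oracle tower* if each of its maps is produced by a procedure that asks for finitely many exact values $T_jx$. Each question $(j,x)$, the decision to stop and the output may be arbitrary functions of the previous answers.

An iterative algorithm is a tower of height one. A map built from a fixed finite number of evaluations and continuous operations is continuous, because the $T_j$ are nonexpansive. So the usual explicit schemes with preassigned parameters are of both kinds. Oracle towers also allow line searches, exact tests and unlimited computation.

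Next we collect the lemmas that we need.

**Lemma 2.2.** *Let $S\subset H$ be nonempty, closed and convex, let $T$ be nonexpansive, and put $A=I-T$ and $S'=\operatorname{Fix}(P_ST)$.*

*(1) $S'$ is closed and convex, and it is nonempty if $P_ST$ has bounded range. If $x_n\rightharpoonup x$ and $x_n-P_STx_n\to0$, then $x\in S'$.*

*(2) $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$ for all $x,y$. On $S'$ the mapping $A$ takes a single value $a$, and $\langle a,\cdot\rangle$ is constant.*

*(3) Let $L\supset S$ be a closed affine subspace and $Q_L$ the orthogonal projection onto $L-L$. If $Q_LA$ has a zero in $S$, then $S'=\{x\in S:Q_LAx=0\}$.*

*Proof.* Part (1) and the inequality in (2) are standard [2]. For $x,y\in S'$ we have $\langle Ax,y-x\rangle\ge0$ and $\langle Ay,x-y\rangle\ge0$. Adding gives $Ax=Ay$, and then both inequalities are equalities. In (3), every zero of $Q_LA$ in $S$ lies in $S'$, and the converse follows from (2). $\square$

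Taking $L=H$, we see that $S_j=S_{j-1}\cap\operatorname{Fix}(T_j)$ whenever $j$ is not a conflict.

In a separable metrizable space, $\Sigma_1$ is the class of open sets, $\Pi_m$ consists of the complements of $\Sigma_m$ sets, and $\Sigma_{m+1}$ consists of the countable unions of $\Pi_m$ sets. In the Cantor space $\Delta=\{0,1\}^{\mathbb N}$ we also write $\Sigma_0=\Pi_0$ for the clopen sets. A map is *of class $m$* if the preimage of every open set is $\Sigma_{m+1}$.

We use three elementary rules. A map of class $m$ composed with a map of class $1$ is of class $m+1$. A map into a countable product of separable metrizable spaces is of class $m$ if its components are. For $m\ge1$, a map is of class $m$ if it is so on each member of a countable cover by $\Sigma_2$ sets.

**Lemma 2.3.** [12, Theorems 24.3 and 24.10] *A map from a separable metrizable space to $\mathbb R^n$ is of class $m$ if and only if it is an $m$-fold iterated pointwise limit of continuous maps.*

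**Lemma 2.4.** [12, 22.15 and 22.16] *For every $k\ge1$ there are disjoint $\Sigma_k$ sets $E_0,E_1\subset\Delta$ which are not contained, respectively, in two disjoint $\Pi_k$ sets. In particular, some $\Sigma_k$ set is not $\Pi_k$.*

This combines the separation property of $\Pi_k$ with its failure for $\Sigma_k$.

**Lemma 2.5.** *Let $d<\infty$ and let $\xi\mapsto D(\xi)\subset B$ be a set-valued map on a separable metrizable space, with closed graph and nonempty values. Then $D$ is of class $1$ for the Hausdorff metric.*

*Proof.* Since $B$ is compact, each function $\xi\mapsto\operatorname{dist}(z,D(\xi))$ is lower semicontinuous, hence of class $1$. The map $D\mapsto(\operatorname{dist}(z,D))_{z\in\mathbb Q^d}$ is a homeomorphic embedding of the space of nonempty compact subsets of $B$. $\square$

## 3. Main Results

In this section we determine the number of limits. We then draw the consequences for iterative algorithms and show what error bounds can restore.

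**Theorem 3.1.** *Let $1\le k\le\infty$ and $\ell=\min\{k,d\}$.*

*(1) If $\ell<\infty$, there is a continuous oracle tower of height $\ell$ that converges strongly to $x^*$ for every family in $\mathcal P_k$.*

*(2) No continuous tower of height less than $\ell$, and no oracle tower of height less than $\min\{k,d-1\}$, converges weakly to a point of $S_\infty$ for every family in $\mathcal P_k$.*

*In particular, if $d=\infty$, no continuous or oracle tower of finite height solves (1.2) on $\mathcal P$.*

Part (1) follows from Theorems 3.4 and 3.5 below. For part (2) and a tower of height $m$, apply Theorem 3.6 with $m+1$ levels. The families used there have $m$ conflicts, so they belong to $\mathcal P_k$.

We begin with finite families. Let $T_1,\dots,T_k$ be nonexpansive with $T_1(H)\subset B$, and let $0<\lambda_j\le\frac12$ in (1.3). By downward induction, $G_j$ is a $(1-\delta_j)$-contraction, where
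$$\delta_j=(1-\rho)\lambda_j\cdots\lambda_k,\qquad\delta_{k+1}=1-\rho.$$
For $1\le j\le k+1$, let $z_j$ be the fixed point of $P_{S_{j-1}}G_j$. Then $z_j\in S_{j-1}\cap B$, and $z_j$ depends only on the parameters $\lambda_j,\dots,\lambda_k$. Moreover, $z_1$ is the fixed point of $W$, and $z_{k+1}$ solves (1.2) for the finite family.

Choose $M$ with $\|x-T_jx\|\le M/2$ and $\|x-f(x)\|\le M$ on $B$. Since
$$\|x-G_jx\|\le\|x-T_jx\|+\lambda_j\|x-G_{j+1}x\|,$$
we have $\|x-G_jx\|\le M$ on $B$ for all $j$. For families in $\mathcal P$, the constant $M$ can be taken independent of $k$.

**Lemma 3.2.** *For $1\le j\le k$,*
$$\|z_j-P_{S_{j-1}}T_jz_j\|\le M\lambda_j, \tag{3.1}$$
$$\delta_{j+1}\|z_j-z_{j+1}\|^2\le\tfrac12M^2\lambda_j+\langle z_{j+1}-G_{j+1}z_{j+1},\,z_{j+1}-z_j\rangle\le\tfrac12M^2\lambda_j+M\operatorname{dist}(z_j,S_j). \tag{3.2}$$

*Proof.* Write $T=P_{S_{j-1}}T_j$, $F=I-G_{j+1}$, $z=z_j$ and $p=z_{j+1}$. Then $z=T(z-\lambda_jFz)$, which gives (3.1). Since $Tp=p$, we have $\|z-p\|\le\|z-p-\lambda_jFz\|$, and so $\langle Fz,z-p\rangle\le\frac12M^2\lambda_j$. The first inequality in (3.2) follows because $F$ is $\delta_{j+1}$-strongly monotone. The second follows from
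$$\langle Fp,\,p-y\rangle\le0,\quad\forall y\in S_j, \tag{3.3}$$
with $y=P_{S_j}z$. $\square$

The next theorem repeats, level by level, the argument of Browder [7] and Moudafi [14]. For $k=2$ it is a variant of the result in [15].

**Theorem 3.3.** *Let $T_1,\dots,T_k$ be nonexpansive with $T_1(H)\subset B$. Put $\lambda_j=1/n_j$ in (1.3), and let*
$$\Gamma_{n_1,\dots,n_k}=W^N0,\qquad N=(n_1\cdots n_k)^2.$$
*This tower converges strongly to the solution of (1.2). The result of its first $j\ge1$ limits is $z_{j+1}$.*

*Proof.* We have $\|W^N0-z_1\|\le2\exp(-(1-\rho)n_1\cdots n_k)$, which tends to $0$ as $n_1\to\infty$. Now let $\lambda_j\to0$ with the later parameters fixed, so that $z_{j+1}$, $G_{j+1}$ and $\delta_{j+1}$ do not move. By (3.1) and Lemma 2.2(1), every weak cluster point of $z_j$ lies in $S_j$. By (3.3), the inner product in (3.2) has a nonpositive upper limit. Hence $z_j\to z_{j+1}$. $\square$

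For countable families only the conflicts cost a limit, and their positions need not be known.

**Theorem 3.4.** *For every integer $k\ge1$ there is a continuous oracle tower of height $k$ that converges strongly to $x^*$ on $\mathcal P_k$.*

*Proof.* The argument has three steps.

**Step 1.** We merge the mappings into $k$ blocks. Let $J=\{j_2<\dots<j_k\}\subset\{2,3,\dots\}$, and put $j_1=1$, $j_{k+1}=\infty$. For $1\le i\le k$ let $\mathcal B_i=\{j:j_i<j<j_{i+1}\}$ and
$$\bar T_i=I-\sum_{j\in\mathcal B_i}2^{-j}(I-T_j),\qquad V_i=T_{j_i}\bar T_i.$$
These mappings are nonexpansive, and $V_1(H)\subset B$. Let $S_i'$, $x^J$ and $\Gamma^J$ be the sets (1.1), the solution (1.2) and the tower of Theorem 3.3 for $V_1,\dots,V_k$.

Suppose that $T_jy=y$ for all $j\in\mathcal B_i$. The weights $2^{-j}$ have sum at most $\frac12$, so Lemma 2.2(2) and the Cauchy–Schwarz inequality give
$$\|\bar T_ix-y\|^2\le\|x-y\|^2-\tfrac12\sum_{j\in\mathcal B_i}2^{-j}\|x-T_jx\|^2. \tag{3.4}$$
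We claim:

(∗) If $S'_{i-1}=S_{j_i-1}$ and some $y\in S_{j_i}$ is fixed by all $T_j$, $j\in\mathcal B_i$, then $\mathcal B_i$ contains no conflict and $S_i'=S_{j_{i+1}-1}$ (which means $S_\infty$ for $i=k$).

Indeed, Lemma 2.2(3) shows successively that no $j\in\mathcal B_i$ is a conflict and that
$$S_{j_{i+1}-1}=S_{j_i}\cap\bigcap_{j\in\mathcal B_i}\operatorname{Fix}(T_j).$$
This set is clearly contained in $S_i'$. Conversely, if $x\in S_i'$, then $\|x-y\|\le\|\bar T_ix-y\|$. By (3.4), $x$ is fixed by all $T_j$, $j\in\mathcal B_i$, and therefore $x\in S_{j_i}$. This proves (∗).

Call $J$ *admissible* if it contains all conflicts. Every family in $\mathcal P_k$ has an admissible $J$. For such $J$, (∗) applies to each $i$ with $y=x^*$, so $x^J=x^*$. If $k=1$, then $J=\emptyset$, and we take $\Gamma=\Gamma^\emptyset$ and go to the last paragraph of the proof.

**Step 2.** We find a test for admissibility when $k\ge2$. Put
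$$r_J(x)=\sum_{j\ge2,\ j\notin J}2^{-j}\|x-T_jx\|^2.$$
Let $z^J_n$ be the result of the first $k-1$ limits of $\Gamma^J$, with $n=n_k$.

If $r_J(x^J)=0$, then (∗) applies successively with $y=x^J$, so $J$ is admissible. Since $z_n^J\to x^J$, it follows that
$$\sqrt n\,r_J(z_n^J)\to\infty\quad\text{if $J$ is not admissible.} \tag{3.5}$$

Let $J$ be admissible and write $z=z^J_n$. Since $z\in S_{j_k-1}$, the terms of $r_J(z)$ with $j<j_k$ vanish. Also $z=P_{S_{j_k-1}}T_{j_k}\bar T_kv$ for a point $v$ with $\|v-z\|\le M/n$. By (3.4),
$$\tfrac12\sum_{j>j_k}2^{-j}\|v-T_jv\|^2\le\|v-x^*\|^2-\|z-x^*\|^2=O(1/n).$$
Hence $r_J(z)=O(1/n)$, and
$$\sqrt n\,r_J(z_n^J)\to0\quad\text{if $J$ is admissible.} \tag{3.6}$$

**Step 3.** We combine the towers. Enumerate the sets $J$ as $J_1,J_2,\dots$. Omitting the indices $n_1,\dots,n_k$, define
$$a_l=\min\{1,\sqrt{n_k}\;r_{J_l}(\Gamma^{J_l})\},\qquad\Gamma=\sum_{l=1}^{n_k}a_1\cdots a_{l-1}(1-a_l)\,\Gamma^{J_l}.$$
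The first $k-1$ limits pass through this finite sum. Its weights are nonnegative with sum at most $1$, and all $\Gamma^{J_l}$ lie in $B$. By (3.5) and (3.6), the weight of the first admissible set tends to $1$ in the last limit. Thus $\Gamma$ converges strongly to $x^*$.

Finally, the series defining $\bar T_k$ and $r_J$ converge uniformly on bounded sets, uniformly over $\mathcal P$. In each map $\Gamma_{n_1,\dots,n_k}$ we can therefore truncate them with a total error of at most $1/n_1$. This gives a continuous oracle tower with the same limits. $\square$

**Theorem 3.5.** *If $d<\infty$, there is a continuous oracle tower of height $d$ that converges to $x^*$ on all of $\mathcal P$.*

*Proof.* **Step 1.** We prove the following claim by induction on $p$.

Let $X$ be a separable metrizable space. To each point of $X$ attach a $p$-dimensional affine subspace $L$, a nonempty compact convex set $D\subset L\cap B$, and nonexpansive mappings $T_1,T_2,\dots$ on $H$. Assume that $P_L$ and the $T_j$ vary continuously and that $D$ has closed graph. Then the solution of (1.1)–(1.2), started from $S_0=D$, is a map of class $p$ on $X$.

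For $p=0$ the solution is the single point of $L$, which varies continuously. Let $p\ge1$, and for $0\le j\le\infty$ put
$$Z_j=\{z\in D:Q_L(z-T_iz)=0\text{ for all integers }1\le i\le j\}.$$
Each $Z_j$ has closed graph, so the set where $Z_j\ne\emptyset$ is closed in $X$. On that set $S_j=Z_j$, by Lemma 2.2(3). By compactness of $D$, the space $X$ is covered by the $\Sigma_2$ sets
$$X_\infty=\{Z_\infty\ne\emptyset\},\qquad X_j=\{Z_{j-1}\ne\emptyset,\ Z_j=\emptyset\}\quad(1\le j<\infty).$$
It suffices to treat each of them.

On $X_\infty$ the solution is the fixed point of $P_{Z_\infty}f$. It depends continuously on $Z_\infty$ in the Hausdorff metric, so it is of class $1$ by Lemma 2.5.

For the other sets, let $X'$ be the space of all data $(L,D,T_1,T_2,\dots)$ of the above type for which $Q_L(I-T_1)$ has no zero in $D$. Give it the product topology, with the Hausdorff metric for $D$. On $X'$ the set $D'=\operatorname{Fix}(P_DT_1)$ has closed graph. By Lemma 2.2(2), the quantities
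$$a=Q_L(z-T_1z)\ne0,\qquad c=\langle a,z\rangle$$
do not depend on the choice of $z\in D'$. The closed graph property and the compactness of $B$ then show that $a$ and $c$ are continuous on $X'$. Thus $L'=\{z\in L:\langle a,z\rangle=c\}$ varies continuously, has dimension $p-1$ and contains $D'$.

The induction hypothesis, applied to $(L',D',T_2,T_3,\dots)$, shows that the solution is of class $p-1$ on $X'$. The map from $X_j$ to $X'$ given by $(L,Z_{j-1},T_j,T_{j+1},\dots)$ preserves the solution and is of class $1$ by Lemma 2.5. So the solution is of class $p$ on $X_j$, and the claim is proved.

**Step 2.** Apply the claim on $X=\mathcal P$ with $L=H$, $D=\operatorname{Fix}(T_1)$ and the mappings $T_2,T_3,\dots$. By Lemma 2.3, $x^*$ is the limit of a continuous tower of height $d$. By the Arzelà–Ascoli theorem, $\mathcal P$ is compact. By the Stone–Weierstrass theorem, each map of the tower can be replaced, with uniform error at most $1/n_1$, by a polynomial in the coordinates of finitely many values $T_jx$. This gives the required tower. $\square$

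We turn to the lower bound. It already holds when one convex minimization is followed by the minimization of linear functions.

**Theorem 3.6.** *Let $k\ge1$ be an integer. Let $\mathcal Q_k$ consist of the families in $\mathcal P$ such that $T_1$ is a proximal mapping, $T_2,\dots,T_k$ are translations, and $T_j=I$ for $j>k$. Consider a tower of height less than $k$ on $\mathcal Q_k$. Assume either that it is continuous and $d\ge k$, or that it is an oracle tower and $d\ge k+1$.*

*(1) For some family in $\mathcal Q_k$, the tower fails to converge weakly to a point within distance $1/3$ of $S_k$.*

*(2) If $d=\infty$, there is a family in $\mathcal Q_k$ for which $S_k$ is a single point and the tower fails to converge strongly to it.*

*Proof.* We construct families indexed by $\omega\in\Delta$ from the following data, which will be specified in Step 5:

- a weakly compact convex subset $Y$ of the unit ball of $H'$, where $H'=\mathbb R$ or $H'=\ell^2$;
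- indicator functions $b_n$, $n\in\mathbb N=\{0,1,\dots\}$, of $\Sigma_{k-1}$ subsets of $\Delta$;
- a convex set $\Lambda\subset[0,1]^{\mathbb N}\times Y$, compact for the product of the coordinatewise and weak topologies.

We require that
$$\Lambda(\omega)=\{u\in Y:((b_n(\omega))_n,u)\in\Lambda\}$$
be nonempty for every $\omega$.

**Step 1.** We encode the functions $b_n$ in a convex set. Let $\mathcal T$ be the set of words $s$ over $\mathbb N$ of length $1\le|s|\le k$. Words of length $k$ are called leaves, and we enumerate them. By the definition of the classes $\Sigma_m$, we can extend $(b_n)$ to indicator functions $b_s$ of $\Sigma_{k-|s|}$ sets, $s\in\mathcal T$, such that
$$b_s=\max_n\,(1-b_{sn}),\qquad|s|<k. \tag{3.7}$$
For a leaf $s$, the function $b_s$ is locally constant.

For $N\ge1$, let $Z_N(\omega)$ be the set of $(c,u)\in[0,1]^{\mathcal T}\times Y$ satisfying
$$((c_n)_n,u)\in\Lambda,\qquad c_s+c_{sn}\ge1\quad(|s|<k,\ n\in\mathbb N),\qquad c_s=b_s(\omega)\ \text{ for the first $N$ leaves}.$$
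These sets are compact, convex and decreasing in $N$. Their intersection $Z(\omega)$ contains $\{b(\omega)\}\times\Lambda(\omega)$, where $b(\omega)=(b_s(\omega))_{s\in\mathcal T}$.

Fix weights $p_s>0$ with $\sum_sp_s\le1$, and define
$$\pi(c,u)=(y_1,\dots,y_{k-1},u)\in\mathbb R^{k-1}\times H',\qquad y_i=\sum_{|s|=k-i}p_sc_s.$$
The sets $K_N(\omega)=\pi Z_N(\omega)$ are convex and weakly compact. Each takes only finitely many values and is locally constant in $\omega$. By compactness, their intersection is $K(\omega)=\pi Z(\omega)$.

By (3.7), every point of $Z(\omega)$ has $c_s\ge b_s(\omega)$ for $|s|=k-1$, and $c=b(\omega)$ is feasible. Since the weights are positive, the minimizers of $y_1$ are exactly the points with $c_s=b_s(\omega)$ for all $|s|=k-1$. Among these, the same argument shows that the minimizers of $y_2$ are the points with $c_s=b_s(\omega)$ for all $|s|=k-2$, and so on. Therefore successive minimization of $y_1,\dots,y_{k-1}$ over $K(\omega)$ leaves a set of the form
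$$\{y(\omega)\}\times\Lambda(\omega). \tag{3.8}$$

**Step 2.** We define the mappings. In the continuous case put $D_N=K_N(\omega)$. In the oracle case we use one more coordinate $t$ and put
$$D_N=K_N(\omega)\times I_N(\theta).$$
Here $\theta$ is a point of the middle-thirds Cantor set, chosen in Step 4, and $I_N(\theta)$ is the interval of generation $N$ that contains it.

The assumptions on $d$ allow us to regard these sets as subsets of $H$. They lie in the ball of radius $\sqrt3$, hence in the interior of $B$. Define
$$g(z)=\sup_{N\ge1}2^{-N}\operatorname{dist}(z,D_N)^2,\qquad T_1x=\operatorname*{argmin}_{z\in B}\Big\{g(z)+\tfrac12\|z-x\|^2\Big\}.$$
For $1\le i<k$ put $T_{i+1}x=x-e_i$, where $e_i$ is the unit vector of the coordinate $y_i$.

This family belongs to $\mathcal Q_k$. We have $S_1=\bigcap_ND_N$, and $S_{i+1}$ is the set of minimizers of $y_i$ over $S_i$. So $S_k$ is the set (3.8), with the additional coordinate $t=\theta$ in the oracle case.

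**Step 3.** We show that the maps of a continuous tower are continuous functions of $\omega$. On $B$ the $N$-th term in $g$ is at most $16\cdot2^{-N}$. If $\omega$ and $\omega'$ give the same $D_1,\dots,D_N$, the corresponding functions thus satisfy $|g-g'|\le16\cdot2^{-N}$ on $B$. Strong convexity gives
$$\|T_1x-T_1'x\|^2\le2\sup_B|g-g'|\le32\cdot2^{-N},\quad\forall x\in H.$$
Hence the family depends continuously on $\omega$, and so do the maps of the tower.

**Step 4.** We show the same for an oracle tower, after a suitable choice of $\theta$. First we claim:

(∗∗) If $t(x)\ne\theta$, there is $N$ such that every pair $(\omega',\theta')$ with the same $D_1,\dots,D_N$ as $(\omega,\theta)$ gives the same value $T_1x$.

Let $z=T_1x$. If $z\in\bigcap_ND_N$, then $z$ is interior to $B$ and $0\le g\le\|\cdot-z\|^2$. Thus $g$ has zero derivative at $z$, so $x=z$ and $t(x)=\theta$, which is excluded. Therefore $g(z)>0$.

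Choose $N$ with $16\cdot2^{-N}<g(z)$. The maximum of the first $N$ terms of $g$ is continuous and exceeds $16\cdot2^{-N}$ near $z$. In a neighbourhood of $z$ in $B$, it therefore equals both $g$ and the function $g'$ belonging to $(\omega',\theta')$. So $z$ is a local, hence global, minimizer of $g'+\frac12\|\cdot-x\|^2$ over $B$. This proves (∗∗).

There are only countably many lists $(D_1,\dots,D_N)$. By (∗∗), for each $x$ the set $\mathcal A(x)$ of values $T_1x$, over all $(\omega,\theta)$ with $\theta\ne t(x)$, is countable. The mappings $T_j$, $j\ge2$, do not depend on $(\omega,\theta)$.

Consider all points at which any procedure of the tower can ask a question, provided that each earlier question $(1,x)$ received an answer in $\mathcal A(x)$ and the other questions received their true answers. There are countably many procedures, each with countable branching, so these points form a countable set $\mathcal X$. Choose $\theta$ in the Cantor set with $\theta\notin t(\mathcal X)$.

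For this $\theta$ and any $\omega$, induction on the number of questions shows that all questions are asked at points of $\mathcal X$. A procedure asks finitely many questions. By (∗∗), their answers are unchanged for $\omega'$ near $\omega$. So its output is locally constant in $\omega$.

**Step 5.** We choose the data and conclude.

For (1), take $E_0,E_1$ from Lemma 2.4. Choose the $b_n$ so that
$$E_1=\bigcup_n\{b_{2n}=0\},\qquad E_0=\bigcup_n\{b_{2n+1}=0\}.$$
Let $Y=[0,1]$ and
$$\Lambda=\{(c,u):1-c_{2n}\le u\le c_{2n+1}\text{ for all }n\}.$$
Then $\Lambda(\omega)$ is $\{1\}$ on $E_1$, $\{0\}$ on $E_0$, and $[0,1]$ elsewhere.

Suppose that, for every $\omega$, the tower converges weakly to a point within $1/3$ of $S_k$. Let $u(\omega)$ be the $u$-coordinate of that point. By Steps 3 and 4 and Lemma 2.3, the function $u$ is of class $k-1$. Hence $\{u\le\frac13\}$ and $\{u\ge\frac23\}$ are disjoint $\Pi_k$ sets containing $E_0$ and $E_1$. This contradicts Lemma 2.4.

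For (2), take a $\Sigma_k$ set $E=\bigcup_n\{b_n=0\}$ that is not $\Pi_k$. Let
$$Y=\Big\{u\in\ell^2:u\ge0,\ \sum_nu_n\le1\Big\},\qquad\Lambda=\Big\{(c,u):u_n\le1-c_n\le\sum_{i\le n}u_i\text{ for all }n\Big\}.$$
If $\omega\notin E$, then $\Lambda(\omega)=\{0\}$. If $\omega\in E$, then $\Lambda(\omega)$ consists of the $n$-th unit vector, where $n$ is the first index with $b_n(\omega)=0$. So $S_k$ is always a single point, and the norm of its $u$-component is the indicator function of $E$. Strong convergence for every $\omega$ would make this function of class $k-1$. Then $E$ would be $\Pi_k$, a contradiction. $\square$

Step 4 is unchanged if the oracle also returns the proximal mapping of $sg$ on $B$ for any requested $s>0$. So proximal methods with variable steps are covered as well.

For ordinary iterative algorithms we obtain the following.

**Corollary 3.7.** *Consider algorithms $\{x_n\}$ that are continuous, with $d\ge2$, or of oracle type, with $d\ge3$.*

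*(1) No such algorithm converges weakly to a point of $S_2$ for every family of length two in $\mathcal P$. In particular, none solves every triple hierarchical problem.*

*(2) No such algorithm satisfies $\operatorname{dist}(x_n,S_3)\to0$ for every family of length three in $\mathcal P$.*

*(3) If $d=\infty$, no such algorithm satisfies $\operatorname{dist}(x_n,S_2)\to0$ for every family of length two in $\mathcal P$.*

*Proof.* Parts (1) and (3) follow from Theorem 3.6 with $k=2$. For (2), append $T_3x=x-e$ to the families used for Theorem 3.6(1), where $e$ is the unit vector of the coordinate $u$. Then $S_3$ is a single point of $S_2$. An algorithm as in (2) would converge to it for all these families, which Step 5 excludes. $\square$

Thus the additional hypotheses in the literature cannot simply be dropped. Our last theorem shows that, when Hölder error bounds hold, the algorithm need not know them.

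For $m\ge2$, let $W_m$ be the mapping (1.3) formed from $T_1,\dots,T_m$ with
$$\lambda_j=2^{-m^{m+1-j}}\quad(1\le j\le m),\qquad\text{and put}\quad N_m=(\lambda_1\cdots\lambda_m)^{-2}.$$

**Theorem 3.8.** *Let $(T_j)\in\mathcal P$. Assume that $d<\infty$ or that there are finitely many conflicts. Assume also that for each $j$ there are $C_j>0$ and $\kappa_j\in(0,1]$ with*
$$\operatorname{dist}(x,S_j)\le C_j\|x-P_{S_{j-1}}T_jx\|^{\kappa_j},\quad\forall x\in S_{j-1}\cap B. \tag{3.9}$$
*Starting from $x_1\in B$, generate $\{x_n\}$ by applying $W_2$ exactly $N_2$ times, then $W_3$ exactly $N_3$ times, and so on. Then $\{x_n\}$ converges strongly to $x^*$.*

*Proof.* Let $z_j^m$ be the points of Lemma 3.2 for $W_m$. The parameters satisfy
$$\lambda_j\le2^{-m},\qquad\lambda_{j+1}\cdots\lambda_m\ge\lambda_j^{2/m}. \tag{3.10}$$

**Step 1.** We locate the weak cluster points. For fixed $j$, Lemma 3.2, (3.9) and (3.10) give
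$$\|z_j^m-z_{j+1}^m\|^2=O\big(\lambda_j^{\kappa_j-2/m}\big)\to0\qquad(m\to\infty).$$
Thus $z_1^m-z_{j+1}^m\to0$ for each $j$. Since $z^m_{j+1}\in S_j$, all weak cluster points of $\{z_1^m\}$ lie in $S_\infty$.

**Step 2.** Write $A_i=I-T_i$. We find $q\ge1$ such that
$$\langle A_ix^*,z-x^*\rangle=0,\quad\forall i>q,\ z\in S_q. \tag{3.11}$$
If there are finitely many conflicts, take $q$ beyond all of them; then $A_ix^*=0$ for $i>q$. If $d<\infty$, take $q$ such that all $S_i$ with $q\le i<\infty$ have the same affine hull $L$. For $i>q$, (1.1) shows that $Q_LA_i$ vanishes at a relative interior point of $S_i$. By Lemma 2.2(2) it also vanishes at $x^*$.

**Step 3.** We show that $z_1^m\to x^*$. For $m>q$, put
$$z=z^m_{q+1},\qquad h_i=z-G_iz,\qquad v_i=z-\lambda_ih_{i+1},\qquad\sigma_i=\langle h_i,z-x^*\rangle.$$
Then $h_i=A_iv_i+\lambda_ih_{i+1}$. For $q<i\le m$, (3.11) and Lemma 2.2(2) yield
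$$\langle A_iv_i,z-x^*\rangle=\langle A_iv_i-A_ix^*,\,v_i-x^*+\lambda_ih_{i+1}\rangle\ge-\tfrac12M^2\lambda_i^2.$$
Therefore $\sigma_{i+1}\le\sigma_i/\lambda_i+\frac12M^2\lambda_i$. Also $\sigma_{q+1}\le0$, because $z=P_{S_q}G_{q+1}z$. With (3.10) we obtain
$$\langle z-f(z),z-x^*\rangle=\sigma_{m+1}\le\frac{M^2}2\sum_{i=q+1}^m\frac{\lambda_i}{\lambda_{i+1}\cdots\lambda_m}\le2M^2m\,2^{-m}.$$
Consequently
$$(1-\rho)\|z-x^*\|^2\le2M^2m\,2^{-m}+\langle x^*-f(x^*),x^*-z\rangle.$$
By Step 1 and (1.2), the right side has a nonpositive upper limit. So $z^m_{q+1}\to x^*$, and hence $z_1^m\to x^*$.

**Step 4.** The last iterate produced by $W_m$ lies within $4\exp(-(1-\rho)2^m)$ of $z_1^m$. While $W_{m+1}$ is applied, the distance to $z_1^{m+1}$ does not increase. By Step 3, the whole sequence converges to $x^*$. $\square$

**Corollary 3.9.** *Let $H=\mathbb R^d$ and let $(T_j)\in\mathcal P$ be a countable family of semialgebraic mappings. Then the sequence of Theorem 3.8 converges to $x^*$.*

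*Proof.* By the Tarski–Seidenberg theorem, each $S_j$ is semialgebraic. The distance and the residual in (3.9) are then continuous semialgebraic functions on the compact set $S_{j-1}\cap B$, with the same zeros. The Łojasiewicz inequality [4, Corollary 2.6.7] gives (3.9). $\square$

**Remark 3.10.** Theorem 3.1 gives the exact height for continuous towers in all cases, and for oracle towers when $d>k$ or $d=\infty$. In the remaining cases we do not decide whether a discontinuous oracle tower can save one limit. Our upper bounds concern convergence only, and no efficiency is claimed for their parameters.

## 4. A Numerical Example

The following example shows the role of the order of the limits in Theorem 3.3.

**Example 4.1.** Let $H=\mathbb R^2$. Let $T_1$ be the proximal mapping of the convex function equal to $a^2/(2b)$ on $[-1,1]\times[\frac12,\frac32]$ and to $+\infty$ elsewhere. Let $T_2(a,b)=(a-1,b)$ and $f\equiv(0,1)$. Find $x^*$ and the fixed point of $W$ for $\lambda_1\le\lambda_2\le\frac12$.

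**Solution.** Here $S_1=S_2=\{0\}\times[\frac12,\frac32]$, the index $2$ is a conflict, and $x^*=(0,1)$. Inside the rectangle, the equation $W(a,b)=(a,b)$ reads
$$\frac ab+\lambda_1+\lambda_1\lambda_2a=0,\qquad-\frac{a^2}{2b^2}+\lambda_1\lambda_2(b-1)=0.$$
Equivalently,
$$a=-\frac{\lambda_1b}{1+\lambda_1\lambda_2b},\qquad b=1+\frac{\lambda_1}{2\lambda_2(1+\lambda_1\lambda_2b)^2}.$$
For $\lambda_1\le\lambda_2$ these equations have a solution inside the rectangle, which is therefore the fixed point. The table gives $b$ to three decimals.

| | $\lambda_1=10^{-1}$ | $\lambda_1=10^{-2}$ | $\lambda_1=10^{-3}$ | $\lambda_1\to0$ |
|---|---|---|---|---|
| $\lambda_2=10^{-1}$ | 1.485 | 1.050 | 1.005 | 1 |
| $\lambda_2=10^{-2}$ | | 1.500 | 1.050 | 1 |
| $\lambda_2=10^{-3}$ | | | 1.500 | 1 |

The iterated limit is $x^*$, whereas along the diagonal $\lambda_1=\lambda_2\to0$ the fixed points tend to $(0,\frac32)$. For this example, any path to zero with $\lambda_1/\lambda_2\to0$ gives the correct limit. By Corollary 3.7, no rule for choosing the path, even adaptively from values of the mappings, works for all two-level problems in $\mathbb R^3$.

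## References

[1] H. Attouch and M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations, **248** (2010), 1315–1344.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[3] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna and M. Seidel, *Computing spectra: on the solvability complexity index hierarchy and towers of algorithms*, arXiv:1508.03280.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] J.M. Borwein and H. Wolkowicz, *Facial reduction for a cone-convex programming problem*, J. Austral. Math. Soc. Ser. A, **30** (1981), 369–380.

[6] V. Brattka, *Effective Borel measurability and reducibility of functions*, Math. Logic Quart., **51** (2005), 19–44.

[7] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24** (1967), 82–90.

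[8] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., **15** (2005), 555–572.

[9] P. Doyle and C. McMullen, *Solving the quintic by iteration*, Acta Math., **163** (1989), 151–180.

[10] A.C. Hansen, *On the solvability complexity index, the n-pseudospectrum and approximations of spectra of operators*, J. Amer. Math. Soc., **24** (2011), 81–124.

[11] H. Iiduka, *Strong convergence for an iterative method for the triple-hierarchical constrained optimization problem*, Nonlinear Anal., **71** (2009), e1292–e1297.

[12] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[13] P.-E. Maingé and A. Moudafi, *Strong convergence of an iterative method for hierarchical fixed-point problems*, Pacific J. Optim., **3** (2007), 529–538.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

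[15] A. Moudafi and P.-E. Maingé, *Towards viscosity approximations of hierarchical fixed-point problems*, Fixed Point Theory Appl., 2006, Article ID 95453.

[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci., **11** (2015), no. 4.

[18] N. Ogura and I. Yamada, *Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping*, Numer. Funct. Anal. Optim., **24** (2003), 129–135.

[19] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511.

[20] K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5** (2001), 387–404.

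[21] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal., **14** (2007), 227–237.

[22] U. Witthayarat, Y.J. Cho and P. Kumam, *Approximation algorithm for fixed points of nonlinear operators and solutions of mixed equilibrium problems and variational inclusion problems with applications*, J. Nonlinear Sci. Appl., **5** (2012).

[23] H.K. Xu, *Viscosity method for hierarchical fixed point approach to variational inequalities*, Taiwanese J. Math., **14** (2010), 463–478.

[24] Y. Yao, Y.J. Cho and Y.C. Liou, *Iterative algorithms for variational inclusions, mixed equilibrium and fixed point problems with application to optimization problems*, Cent. Eur. J. Math., **9** (2011), 640–656.

[25] *Fast diagonal methods for hierarchical variational inequalities*, preprint, arXiv:2612.45819.

[26] *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, preprint, arXiv:2612.42517.
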